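# A GLOBAL ERROR BOUND FOR THE FACTORIZATION MODEL OF GAUSSIAN MATRIX COMPLETION DOWN TO THE PARAMETER COUNT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factorization model for matrix completion fits a product of two thin matrices to the observed entries, with no penalty and no bound on the factors. We determine when a small residual in this model forces a small error on the other entries. Let the target be an $m\times n$ product of Gaussian factors of rank $r$, with $m\asymp n$ and $r\gg\log^3n$. Entries are sampled independently, and the ratio of degrees of freedom to observations tends to $\varphi>0$. If $\varphi<1$, then with high probability every rank-$r$ matrix with a small enough relative residual is accurate, to a constant multiple of that residual, on all but any prescribed fraction of the entries. The constants do not depend on the size or the rank. If $\varphi>1$, the statement is false. For $\varphi<1$ and Gaussian noise whose relative level tends to zero at any rate, we also find the limiting error distribution of all near-global minimizers.

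**Key words.** matrix completion, low-rank factorization, error bound, phase transition, quantitative transversality

**AMS subject classifications.** 15A83, 90C26, 60B20, 14P10

## 1. Introduction.

Matrix completion asks for a matrix $M\in\mathbb R^{m\times n}$ of rank $r$, given its entries on an index set $\Omega$. Let $\mathcal P_\Omega$ be the projection that keeps these entries. Wen, Yin and Zhang [24] built the solver LMaFit on a model which, after its splitting variable is eliminated, reads

$$\min_{X\in\mathbb R^{m\times K},\,Y\in\mathbb R^{n\times K}}\ \|\mathcal P_\Omega(XY^\top-\widetilde M)\|_F^2. \tag{1.1}$$

Here $\widetilde M$ is $M$ or a noisy version of it, and $K$ is a rank estimate. They tested the model on products of Gaussian factors and indexed the tests by the ratio FR of the $r(m+n-r)$ degrees of freedom to the sample size. They observed accurate recovery at constant values of FR, with and without noise, and asked for a proof that the model solves the completion problem.

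Many recovery guarantees are now known. For nuclear-norm minimization, the line of work begun in [5] has reached $O(\mu rn\log n)$ samples for $\mu$-incoherent matrices [12]. Nonconvex methods are analyzed in [14, 21, 16], and [3] comes within a logarithmic factor of the convex bound. Error bounds under noise appear in [4, 14, 17], and entrywise limit laws in [6]. The sampling conditions of these results force $\mathrm{FR}\to0$. They also concern a particular estimator or a constrained class of matrices. The generalization bounds of [20] cover all matrices of a given rank, but contain an additive term of order at least $\sqrt{\mathrm{FR}}$, which does not vanish with the residual.

Sharp thresholds come from rigidity theory [19]. The threshold for generic unique completion at fixed rank is given in [10]. Peled and Peleg [18] prove that the parameter count is the threshold for high-dimensional rigidity of random graphs over a range of densities. Such statements are qualitative. They allow a completely wrong matrix to fit the data up to an exponentially small residual. A transition at the parameter count was also predicted for Bayesian estimation by non-rigorous methods [13].

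We work in the following setting, where $m,r,p$ depend on $n\to\infty$.

* **(A1)** $m/n$ lies between two positive constants, $r\le\min(m,n)$, and $r/\log^3n\to\infty$.
* **(A2)** $M=UV^\top$, where $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ have independent $N(0,1)$ entries. Independently, each index belongs to $\Omega$ with probability $p$.
* **(A3)** $\mathrm{FR}=r(m+n-r)/(pmn)\to\varphi\in(0,\infty)$.

Thus the rank may range from polylogarithmic to proportional to $n$. The entries of $M$ have size $\sqrt r$, so we define the trimmed relative residual of a matrix $W$ by

$$\operatorname{res}_\tau(W)=\min\left\{\frac{\|\mathcal P_{\Omega'}(W-M)\|_F}{\sqrt{r|\Omega|}}:\ \Omega'\subset\Omega,\ |\Omega'|\ge(1-\tau)|\Omega|\right\}.$$

Our main result, Theorem 3.7, holds for every $\varphi<1$. For each $\eta>0$ there are constants $\tau>0$ and $C_\eta$ such that, with probability tending to one, every $W$ with $\operatorname{rank}W\le(1+\tau)r$ and $\operatorname{res}_\tau(W)\le\tau$ satisfies

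$$|W_{ij}-M_{ij}|\le C_\eta\sqrt r\,\operatorname{res}_\tau(W)\quad\text{for all but }\eta mn\text{ entries.} \tag{1.2}$$

No incoherence, boundedness or stationarity of $W$ is assumed. The bound fails for $\varphi>1$, and exceptional entries cannot be avoided. From it we derive the limiting error distribution of (1.1) when $\varphi<1$, $r\le K=(1+o(1))r$, and the noise is Gaussian of vanishing relative level (Theorem 4.2). These are results about the model. They certify any output with a small residual, but do not assert that an algorithm finds one.

The proof makes Connelly's argument for generic global rigidity [8] quantitative. A competitor that stays close to the data as $M$ varies must have almost the same sampled tangent space as $M$. We bound the measure of the exceptional $M$ by the area formula and Bézout's theorem, in the spirit of Yomdin's quantitative transversality [25]. The main difficulty is to express "far from $M$", for unbounded factors, by polynomial inequalities of bounded degree. Doing so keeps every loss at $e^{O(nr)}$ and yields constants free of the dimension.

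Section 2 collects properties of the sample. Section 3 proves the error bound, and section 4 treats Gaussian noise. Section 5 compares the error law with the computations in [24].

## 2. The sampled tangent space.

We assume (A1)–(A3) throughout, with $\varphi<1$ except in Proposition 3.8. "With high probability" means with probability tending to one. Positive constants $c,C$ depend only on $\varphi$ and the bounds on $m/n$, and further dependence is shown by subscripts. Euclidean norms are written $|\cdot|$ and spectral norms $\|\cdot\|$.

For a matrix $Z$, let $z_j$ be its $j$th row and $Z_S$ the submatrix with rows in $S$. Let $P_Z$ project onto its range, and put $P_Z^\perp=I-P_Z$. Write $\Omega_i=\{j:(i,j)\in\Omega\}$ and $Z_{(i)}=Z_{\Omega_i}$. Define

$$T(X,Y)=\{AY^\top+XB^\top\},\qquad T=T(U,V),\qquad t=\frac{\dim T}{mn}=p\cdot\mathrm{FR}.$$

Note that $\max(r/m,r/n)\le t$ and $p\asymp r/n$.

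### 2.1. The linearized problem.

Let $P$ be the orthogonal projection onto $T$ and let $G=(P\mathcal P_\Omega P)^\dagger$. The first lemma describes behavior expected of random subframes [11, 15]. We prove what we need by the standard splitting of a centered variable into creation and annihilation operators.

**LEMMA 2.1.** *With high probability, $\|\mathcal P_\Omega Z\|_F^2\ge cp\|Z\|_F^2$ for all $Z\in T$. Moreover, $(mn)^{-1}\sum_e|G_{ee}-g_e|\to0$ in probability, where $g_e=\varphi$ for $e\in\Omega$ and $g_e=\varphi/(1-\varphi)$ otherwise.*

*Proof.* For a fixed unit vector $x$, the variable $x^\top P_Ux$ has a beta distribution. Its tail bounds and polarization show that, with high probability, all entries of $P_U-(r/m)I$ are $O(\sqrt{r\log n}/n)$. The same holds for $V$. Since $I-P=P_U^\perp\otimes P_V^\perp$, the matrix $P_0=P-tI$ satisfies

$$\max_{e,f}|(P_0)_{ef}|\le\mu:=C\sqrt{r\log n}/n. \tag{2.1}$$

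Condition on such $U,V$. Fix $\sqrt\varphi<\varrho<\varrho_1<1$ and $\ell=O(\log n)$ with $n^2\varrho^\ell\le\varrho_1^\ell\le n^{-2}$. Then $\varepsilon=\ell\mu/p\to0$ by (A1). Set

$$\Delta=\mathcal P_\Omega-pI,\qquad \mathcal N=\frac{P_0\Delta}{p(1-t)},\qquad\beta=\sqrt{p(1-p)},\qquad\gamma=\sqrt{t(1-t)+\varepsilon p}.$$

We first estimate powers of $\mathcal N$. For this we may assume $p<1$, since otherwise $\mathcal N=0$.

Let $\delta_e$ indicate $e\in\Omega$ and put $\chi_S=\prod_{f\in S}((\delta_f-p)/\beta)$. Random vectors in $\mathbb R^{mn}$ have the $L^2$-orthonormal basis $\mathbf 1_e\chi_S$. Let $\Pi$ project onto the basis vectors with $e\in S$. We have $P_0^2=t(1-t)I+(1-2t)P_0$. Hence, on the span of the basis vectors with $|S|\le\ell$,

$$\|\Pi P_0\Pi\|\le\varepsilon p,\qquad\|P_0\Pi\|=\|\Pi P_0\|\le\gamma.$$

The product $(\delta_e-p)\chi_S$ equals $\beta\chi_{S\cup e}$ if $e\notin S$, and $(1-2p)\chi_S+\beta\chi_{S\setminus e}$ otherwise. So if $a=\|\psi\|_{L^2}$ and $b=\|\Pi\psi\|_{L^2}$, then

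$$\Delta\psi=\psi'+\psi'',\qquad\Pi\psi'=\psi',\quad\|\psi'\|_{L^2}\le\beta a+b,\quad\|\psi''\|_{L^2}\le\beta b. \tag{2.2}$$

If $\psi$ has degree below $\ell$, the corresponding norms of $P_0\Delta\psi$ obey

$$a_+\le\gamma\beta a+(\gamma+\beta)b,\qquad b_+\le\varepsilon p(\beta a+b)+\gamma\beta b.$$

Thus $a+b/\sqrt{\varepsilon p}$ is multiplied by at most $\gamma\beta+Cp\sqrt\varepsilon\le\varrho\,p(1-t)$. For deterministic $x$ and $k\le\ell$ we obtain

$$\|\mathcal N^kx\|_{L^2}\le\varrho^k|x|,\qquad\|\Pi\mathcal N^kx\|_{L^2}\le\sqrt{\varepsilon p}\,\varrho^k|x|. \tag{2.3}$$

By Markov's inequality, $\|\mathcal N^\ell\|_F\le\varrho_1^\ell$ with high probability. The spectral radius of $\mathcal N$ is then at most $\varrho_1$.

Let $x\in T$ be an eigenvector of $P\mathcal P_\Omega P$ with eigenvalue $\lambda<1$. The case $\lambda=0$ would give $\mathcal Nx=-x$, which is excluded. Otherwise $x$ and $\mathcal P_\Omega x$ span a plane invariant under $P$ and $\mathcal P_\Omega$. On this plane $P_0\Delta$ has trace $\lambda-p-t+2pt$ and determinant $t(1-t)p(1-p)$. Therefore

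$$\lambda=p(1-t)\det(I+\mathcal N|_{\rm plane})\ge p(1-t)(1-\varrho_1)^2,$$

which proves the first claim.

Put $H=((p-t)I+t\mathcal P_\Omega)G$, so that $\|H\|\le C$. From $PG=G$ and $P\mathcal P_\Omega G=P$ one checks that $\mathcal NH=P-H$. Hence

$$H=\sum_{k<\ell}(-\mathcal N)^kP+(-\mathcal N)^\ell H.$$

The vector $x=P_0\mathbf 1_e$ has norm at most $\gamma$ and entries at most $\mu$. Applying (2.2) and (2.3) to $\psi=\mathcal N^kx$ gives

$$\|(\mathcal N^{k+1}P_0)_{ee}\|_{L^2}=\frac{\|\langle x,\Delta\psi\rangle\|_{L^2}}{p(1-t)}\le\frac{\sqrt\ell\,\mu(\beta a+b)+\gamma\beta b}{p(1-t)}\le Cp\sqrt\varepsilon\,\varrho^k.$$

Also $t|(\mathcal N^{k+1})_{ee}|\le C|(\mathcal N^kP_0)_{ee}|$, because $\Delta$ is diagonal. It follows that the average of $|H_{ee}-t|$ is $o(p)$ in probability. Since $H_{ee}=(p-t+t\delta_e)G_{ee}$, the second claim follows. $\square$

### 2.2. Uniform properties of the sample.

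We use two classical facts. First, $h\ge v$ quadratic polynomials in $v$ variables have at most $(Ch/v)^v$ sign patterns [23]. Second, for a class of subsets of an $N$-point set with VC dimension at most $v$, and independent signs or standard Gaussians $\xi_e$,

$$\mathbb E\sup_S\Big|\sum_{e\in S}\xi_e\Big|\le C\sqrt{vN}; \tag{2.4}$$

see [2, Chapter 13]. Their use for low-rank matrices follows [20].

**LEMMA 2.2.** *There is a constant $\kappa\in(0,1)$ such that the following hold with high probability.*

1. *Each row and column has between $(1+c)r$ and $Cr$ observed entries, and $\|(\delta_{ij}-p)_{ij}\|\le C\sqrt r$.*
2. *$\|V_{(i)}\|\le C\sqrt r$, and its $r$th singular value is at least $\kappa\sqrt r$ after deleting any set of at most $\kappa r$ rows. Also $\|V\|\le C\sqrt n$, and its $r$th singular value is at least $\kappa\sqrt n$ after deleting at most $\kappa n$ rows. The analogous statements hold for $U$.*
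3. *The row indices split into at most $C$ groups of size at most $\kappa m$ with the following property. If $I_0$ is a group or is empty, then $\|(\mathcal P_\Omega Z)_{I_0^c}\|_F^2\ge cp\|Z_{I_0^c}\|_F^2$ for all $Z\in T$.*
4. *$\sum_{e\in\Omega}|Z_e|\le Cr\|Z\|_F$ whenever $\operatorname{rank}Z\le2r$.*
5. *For a fixed $\eta\in(0,1)$, every set $S=\{e:|L_e|>a\}$ with $\operatorname{rank}L\le\eta r$ and $a\ge0$ satisfies $p|S|\le|S\cap\Omega|+C\sqrt\eta\,nr$.*

*Proof.* Part 1 follows from Chernoff's inequality and the norm bound of [1], since $\min(pm,pn)\ge r/\mathrm{FR}$.

The singular values of an $h\times r$ Gaussian matrix lie within $\sqrt r+u$ of $\sqrt h$ with probability at least $1-2e^{-u^2/2}$ [9]. For small $\kappa$ this survives a union bound over the deleted sets, which gives part 2.

For part 3, fix groups so small that deleting any one leaves FR bounded away from $1$. Then apply Lemma 2.1 to the remaining rows, passing to subsequences on which their ratio converges.

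For part 4, consider $\sup_{\|Z\|_*\le1}\sum_e(\delta_e-p)|Z_e|$. Symmetrization, contraction and [1] bound its mean by $C\sqrt r$. It is a convex $1$-Lipschitz function of $(\delta_e)$, so it is at most $C\sqrt r$ with high probability [2]. Now use $\|Z\|_*\le\sqrt{2r}\|Z\|_F$ and $p\sum_e|Z_e|\le Cr\|Z\|_F$.

The sets in part 5 have VC dimension at most $C\eta nr$ by the sign-pattern bound. Symmetrization and (2.4) bound the mean of $\sup_S(p|S|-|S\cap\Omega|)$ by $C\sqrt\eta\,nr$. Its variance is at most $pmn$ by the Efron–Stein inequality. $\square$

Call $(U,V,\Omega)$ *regular* if parts 1–3 hold. Every element of $T$ is uniquely $AV^\top+UB^\top$ with $B^\top V=0$, and for a regular triple

$$\|\mathcal P_\Omega(AV^\top+UB^\top)\|_F^2\ge cr(\|A\|_F^2+\|B\|_F^2)\quad\text{if }B^\top V=0. \tag{2.5}$$

Call a matrix $Z$ with $\nu\in\{m,n\}$ rows and at most $2r$ columns *$R$-flat*, where $R\ge1$, if

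$$|z_j|^2<3Rr\ \text{ for all }j,\qquad\|Z^\top Z\|_F^2<\nu\|Z\|_F^2.$$

The second condition implies $\|Z\|_F^2<2\nu r$. Take $\nu=n$ and apply the norm bound of part 1 to the family $(z_jz_j^\top)_j$. This gives

$$\sum_i\|Z_{(i)}^\top Z_{(i)}\|_F^2\le2mp^2\|Z^\top Z\|_F^2+Cr\sum_j|z_j|^4\le CRnr^3. \tag{2.6}$$

The first inequality holds for every $Z$ and the second for $R$-flat $Z$. Rows and columns may be exchanged.

**LEMMA 2.3.** *Let $(U,V,\Omega)$ be regular. Every $Z$ with $n$ rows satisfies*

$$\sum_i\|P^\perp_{V_{(i)}}Z_{(i)}\|_F^2\ge cr\|P_V^\perp Z\|_F^2. \tag{2.7}$$

*If $w\in\mathbb R^\Omega$, with rows $w_i\in\mathbb R^{\Omega_i}$, is supported on one group of rows, then*

$$\operatorname{dist}(w,\mathcal P_\Omega T)^2\ge c\sum_i|P^\perp_{V_{(i)}}w_i|^2. \tag{2.8}$$

*Proof.* Let $y$ be a column of $Z$ and $u$ a column of $U$. Apply part 3 to $uy^\top-AV^\top\in T$, with $A$ minimizing the sampled norm. We obtain

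$$\sum_iu(i)^2|P^\perp_{V_{(i)}}y_{(i)}|^2\ge cp|u|^2|P_V^\perp y|^2.$$

Sum over $u$ and $y$. Since $|u_i|^2\le Cr$ and $\|U\|_F^2\ge cnr$, this proves (2.7).

Next let $d=|w-\mathcal P_\Omega(AV^\top+UB^\top)|$ with $B^\top V=0$. The rows outside the group $I_0$ give $d^2\ge cp\|U_{I_0^c}B^\top\|_F^2\ge cr\|B\|_F^2$. By part 2, $\|\mathcal P_\Omega(UB^\top)\|_F\le Cd$. Hence $|w-\mathcal P_\Omega(AV^\top)|\le Cd$, which proves (2.8). $\square$

## 3. Error analysis.

### 3.1. Two general lemmas.

The first lemma says that a function of low algebraic complexity is rarely small if it must vary in many directions, however its auxiliary variables are chosen.

**LEMMA 3.1.** *Let $\mathcal U=\{(\theta,z)\in\mathbb R^a\times\mathbb R^b:g_1>0,\dots,g_l>0\}$ and $f=F/g_1:\mathcal U\to\mathbb R^q$. Suppose that $F$ and the $g_i$ are polynomial of degree at most $d$, and that $a,b,l,q\le h$. Let $\mathcal G\subset\mathbb R^a$ be a Borel set and $1\le k\le\min(a,q)$. Assume that at every $(\theta,z)\in\mathcal U$ with $\theta\in\mathcal G$,*

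$$|f|\le\delta\sqrt k,\qquad\sigma_k(\partial_\theta f+\partial_zf\,\Lambda)\ge1\quad\text{for all }\Lambda\in\mathbb R^{b\times a}.$$

*Then the set of $\theta\in\mathcal G$ over which $\mathcal U$ has a point has standard Gaussian measure at most $C_d^h\delta^k$.*

*Proof.* On each nonempty fiber of $\mathcal U$, the function $\sum_i\log g_i-|z-z_0|^2/2$ attains its maximum. Its critical points solve $z-\sum_i\nabla_zg_i/g_i=z_0$. By the theorems of Sard and Fubini, we can fix $z_0$ so that they are all nondegenerate for almost every $\theta$. The nondegenerate critical points form a manifold $\Sigma$, which is locally a graph $z=z(\theta)$.

At a point of $\Sigma$ over $\mathcal G$, the derivative of $f(\theta,z(\theta))$ has $k$ singular values at least $1$. By the Cauchy–Binet formula, the squares of its $k\times k$ minors sum to at least $1$. So for one of at most $4^h$ pairs of index sets $(I,J)$,

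$$|\det(\partial f_J/\partial\theta_I)|\ge2^{-h}.$$

Fix such a pair and fix $\theta_{I^c}$. Let $\Sigma'$ be the set of points in this slice of $\Sigma$ where the last inequality holds and $|f|\le\delta\sqrt k$. By the area formula, the $\theta_I$-projection of $\Sigma'$ has Lebesgue measure at most

$$2^h\int_{|y|\le\delta\sqrt k}\#\{\Sigma'\cap f_J^{-1}(y)\}\,dy.$$

Each counted point gives a solution of the square polynomial system

$$w_ig_i=1\ \ (i\le l),\qquad z-\sum_iw_i\nabla_zg_i=z_0,\qquad F_J=g_1y$$

in the unknowns $(w,z,\theta_I)$. The solution is nonsingular, as one sees by eliminating first $w$ and then $z$. Bézout's theorem bounds the count by $(d+1)^{3h}$. The ball has volume at most $(\sqrt{2\pi e}\,\delta)^k$, and the Gaussian density of $\theta_I$ is at most $1$. Integrate over $\theta_{I^c}$ and sum over $(I,J)$. $\square$

The second lemma turns an arbitrary matrix into a flat one. It is a ridge version of the leverage-score reweighting in [7].

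**LEMMA 3.2.** *Let $F\ne0$ have $\nu\in\{m,n\}$ rows and $q\le2r$ columns, and let $R\ge1$. There are a set $J$ with $|J|\le\nu/R$ and a diagonal matrix $D$, with entries in $(0,1]$ and equal to $1$ off $J$, such that*

$$Z=DFH,\qquad H=(I+F^\top D^2F/\nu)^{-1/2},$$

*is $R$-flat. Moreover,*

$$\|Z\|_F^2\ge\nu\sum_a\frac{\sigma_a(F_{J^c})^2}{\nu+\sigma_a(F_{J^c})^2}. \tag{3.1}$$

*Proof.* Minimize the coercive function

$$\log\det\Big(I+\frac1\nu\sum_je^{-x_j}f_jf_j^\top\Big)+\frac{Rq}\nu\sum_jx_j$$

over $x\ge0$, and put $D_{jj}=e^{-x_j/2}$. Its $j$th partial derivative is $(Rq-|z_j|^2)/\nu$. Hence $|z_j|^2\le Rq$, with equality on $J=\{j:x_j>0\}$. The eigenvalues of $Z^\top Z$ are $\nu\sigma^2/(\nu+\sigma^2)<\nu$, where $\sigma^2$ runs over the eigenvalues of $F^\top D^2F$. This gives flatness and $|J|Rq\le\nu q$. Finally, (3.1) follows from $F^\top D^2F\succeq F_{J^c}^\top F_{J^c}$. $\square$

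### 3.2. The right factor.

Call $Y\in\mathbb R^{n\times r}$ *generic* if any $r$ of its rows are independent. We first show that a discrepancy between the ranges of $Y$ and $V$ is visible on the sets $\Omega_i$. This holds at every scale $s$, with no bound on $Y$.

**LEMMA 3.3.** *For each $\eta\in(0,1)$ there are $R\ge1/\eta$ and $\alpha>0$ such that the following holds for regular triples and large $n$. Let $Y$ be generic, $|J|\le n/R$, and $H_1,H_2\in\mathbb R^{r\times2r}$. Let $D$ be diagonal and equal to $1$ off $J$. Suppose that*

$$\begin{gathered}0<s<1,\qquad0<D_{jj}<2,\qquad\|H_1\|_F^2<2r,\\ Z=D(VH_1/s+YH_2)\text{ is }R\text{-flat},\qquad\|Z\|_F^2>(1+\eta)nr.\end{gathered} \tag{3.2}$$

*Let $b_i$ count the principal angles between the ranges of $V_{(i)}$ and $Y_{(i)}$ whose sine exceeds $\alpha s$. Then $\sum_ib_i\ge\alpha mr$.*

*Proof.* Write $\|Z\|_F^2=xnr$. Then $\|P_VZ\|_F^2\le\sqrt r\|Z^\top Z\|_F\le\sqrt x\,nr$, and $x-\sqrt x\ge\eta/2$. By (2.7),

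$$\sum_i\|P^\perp_{V_{(i)}}Z_{(i)}\|_F^2\ge c\eta nr^2. \tag{3.3}$$

We assume $\sum_ib_i<\alpha mr$ and contradict (3.3).

Let $\mathcal L=\{j\notin J:|z_j|^2\le R_0r\}$. For a large constant $R_0$ and all $R\ge R_0$, we have $p|\mathcal L^c|\le3pn/R_0\le\kappa r/2$. Call $i$ *ordinary* if $|\Omega_i\setminus\mathcal L|\le\kappa r$. The norm bound of Lemma 2.2(1), applied to the indicator of $\mathcal L^c$, shows that only $O(n/r)$ indices are not ordinary.

Let $\mathcal V_i$ and $\mathcal Y_i$ be the spans of the principal vectors with sine at most $\alpha s$, in the ranges of $V_{(i)}$ and $Y_{(i)}$ respectively. For ordinary $i$, let $\Pi_i$ be the orthogonal projection onto

$$\{x\in\mathbb R^{2r}:V_{(i)}H_1x\in\mathcal V_i,\ Y_{(i)}H_2x\in\mathcal Y_i\}.$$

This space has codimension at most $2b_i$. For the other $i$ put $\Pi_i=0$. The ranks of the $I-\Pi_i$ sum to at most $3\alpha mr$. By the Cauchy–Schwarz inequality and (2.6),

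$$\sum_i\|Z_{(i)}(I-\Pi_i)\|_F^2\le C\sqrt{\alpha R}\,nr^2. \tag{3.4}$$

For ordinary $i$, projection onto $\mathcal Y_i$ gives

$$(V_{(i)}H_1/s+Y_{(i)}H_2)\Pi_i=\Gamma_i+E_i,$$

where the columns of $\Gamma_i$ lie in $\mathcal Y_i$ and $\|E_i\|_F\le\alpha\|V_{(i)}\|\|H_1\|_F\le C\alpha r$.

By Lemma 2.2(2), every vector in the range of $V_{(i)}$ has a constant fraction of its norm on $\mathcal L$. For small $\alpha$ the same is true of every vector in $\mathcal Y_i$. So $\Gamma_i$ is obtained from its rows in $\mathcal L$ by a linear map $\Phi_i$ of norm at most $C$. Let $Z^0$ be $Z$ with the rows outside $\mathcal L$ set to zero. Since $D=I$ on $\mathcal L$,

$$\Gamma_i=\Phi_iZ^0_{(i)}\Pi_i+E_i',\qquad\|E_i'\|_F\le C\alpha r.$$

Let $D_i$ be the restriction of $D$ to $\Omega_i$. Then $Z_{(i)}\Pi_i=\Gamma_i+(D_i-I)\Gamma_i+D_iE_i$. The map $(D_i-I)\Phi_i$ has bounded norm and rank at most $|J\cap\Omega_i|$. Therefore

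$$\|P^\perp_{V_{(i)}}Z_{(i)}\Pi_i\|_F^2\le C\alpha^2(\|Z_{(i)}\|_F^2+r^2)+C|J\cap\Omega_i|^{1/2}\|Z_{(i)}^{0\top}Z^0_{(i)}\|_F.$$

We have $\sum_i|J\cap\Omega_i|\le Cnr/R$. The first inequality of (2.6) gives $\sum_i\|Z_{(i)}^{0\top}Z^0_{(i)}\|_F^2\le CR_0nr^3$, which does not involve $R$. Summing and adding (3.4), we bound the left side of (3.3) by

$$C(\alpha^2+R^{-1/2}+\sqrt{\alpha R})\,nr^2.$$

Choosing first $R$ large and then $\alpha$ small gives the contradiction. $\square$

**PROPOSITION 3.4.** *For each $\eta\in(0,\kappa)$ there are $\tau,\delta>0$ such that the following holds with high probability. Whenever $0<s<\kappa$, $Y$ is generic, $\operatorname{rank}L\le\tau r$ and $\operatorname{res}_\tau(XY^\top+L)<\delta s$, there are $J$ and $B$ with*

$$|J|\le\eta n,\qquad\|B\|\le s\sqrt n,\qquad\operatorname{rank}\big(P^\perp_{(V+B)_{J^c}}Y_{J^c}\big)\le2\eta r.$$

*Proof.* Take $R,\alpha$ from Lemma 3.3. Fix $\Omega$ satisfying Lemma 2.2(1), and let $\mathcal G$ be the set of $\theta=(U,V)$ that make the triple regular. Fix $J$ with $|J|\le n/R$, and fix $\Omega'\subset\Omega$ with $|\Omega'|\ge(1-\tau)|\Omega|$. Write $L=X_0Y_0^\top$, with $\lfloor\tau r\rfloor$ columns in each factor, and put $W=XY^\top+L$. The auxiliary variables are

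$$z=(X,Y,X_0,Y_0,s,(D_{jj})_{j\in J},H_1,H_2).$$

Define $\mathcal U$ by (3.2) and $\|\mathcal P_{\Omega'}(W-M)\|_F^2<\delta^2s^2r|\Omega|$. After clearing powers of $s$, these are $O(n)$ strict polynomial inequalities of bounded degree in $O(nr)$ variables. We apply Lemma 3.1 with $g_1=s$ and

$$f=\frac{\mathcal P_{\Omega'}(W-M)}{c_1\alpha s\sqrt r},$$

where $c_1$ is a small constant. By continuity, it suffices to check the singular-value condition when $Y$ is generic.

By Lemma 3.3, some group $I_0$ has $\sum_{i\in I_0}b_i\ge2k$, where $k=\lfloor c\alpha nr\rfloor$. For $i\in I_0$, place in row $i$ the $b_i$ principal vectors of $Y_{(i)}$ with large angle. These vectors span a subspace of $\mathcal P_\Omega T(X,Y)$ of dimension at least $2k$. By (2.8), its elements satisfy $\operatorname{dist}(w,\mathcal P_\Omega T)\ge c\alpha s|w|$.

Now $\dim\mathcal P_\Omega T(X,Y)\le r(m+n-r)=\dim\mathcal P_\Omega T$. Enlarge the first space until the dimensions agree, and use the symmetry of principal angles. This yields a $2k$-dimensional subspace of $\mathcal P_\Omega T$ at relative distance at least $c\alpha s$ from $\mathcal P_\Omega T(X,Y)$. By (2.5), there is thus a $2k$-dimensional space of variations $\dot\theta$ with

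$$\operatorname{dist}(\mathcal P_\Omega\dot M,\mathcal P_\Omega T(X,Y))\ge c_1\alpha s\sqrt r\,|\dot\theta|.$$

Given $\Lambda$, put $\dot z=\Lambda\dot\theta$ and impose

$$\dot X_0=0,\qquad\dot Y_0=0,\qquad\dot s=0,\qquad\mathcal P_{\Omega\setminus\Omega'}(\dot W-\dot M)=0. \tag{3.5}$$

For small $\tau$ these are at most $C\tau nr+1\le k$ linear conditions. Under them $\dot W\in T(X,Y)$, so $|\dot f|\ge|\dot\theta|$ on a space of dimension at least $k$. This is the required condition.

Since $|f|\le C_\eta\delta\sqrt k$, Lemma 3.1 gives the probability bound $e^{Cnr}(C_\eta\delta)^k$. There are at most $2^{n+|\Omega|}$ pairs $(J,\Omega')$. For small $\delta$ the total is at most $e^{-nr}$. So with high probability none of the sets $\mathcal U$ has a point over $(U,V)$.

On this event, take $X,Y,L,s$ as in the statement. Apply Lemma 3.2 to $F=[V/s,\ \lambda Y]$. All conditions of (3.2) except the last are satisfied, so $\|Z\|_F^2\le(1+\eta)nr$. Let $\lambda\to\infty$ along a sequence on which $J$ is constant. Then $r$ singular values of $F_{J^c}$ tend to infinity, and the others tend to those of $P^\perp_{Y_{J^c}}V_{J^c}/s$. By (3.1),

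$$\sum_a\frac{\sigma_a^2}{ns^2+\sigma_a^2}\le\eta r,\qquad\sigma_a=\sigma_a(P^\perp_{Y_{J^c}}V_{J^c}).$$

At most $2\eta r$ of the $\sigma_a$ exceed $s\sqrt n$. Cancelling the other singular components gives $B$, zero on $J$, such that $\|B\|\le s\sqrt n$ and $P^\perp_{Y_{J^c}}(V+B)_{J^c}$ has rank at most $2\eta r$. As $s<\kappa$, the matrix $(V+B)_{J^c}$ has rank $r$. Its range therefore meets that of $Y_{J^c}$ in dimension at least $r-2\eta r$, which is the assertion. $\square$

### 3.3. The left factor.

Once the right factor has the form $V+B$, the smallness of $B$ can itself be used in Lemma 3.1. It forces the right factor to follow the variations of $V$, and this determines the left factor.

**PROPOSITION 3.5.** *For each $\eta\in(0,1)$ there are $\tau,\delta>0$ such that the following holds with high probability. Whenever $0<s<1$, $\|B\|<\delta s\sqrt n$, $\operatorname{rank}L\le\tau r$ and*

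$$\operatorname{res}_\tau\big((U+A)(V+B)^\top+L\big)<\delta s,$$

*there is a set $I$ with $|I|\le\eta m$ such that at most $\eta r$ singular values of $A_{I^c}$ exceed $s\sqrt m$.*

*Proof.* Suppose the conclusion fails. Lemma 3.2, applied to $A/s$ with $R=1/\eta$, supplies a diagonal $D$ and matrices $H,H'\in\mathbb R^{r\times r}$ such that

$$\begin{gathered}0<D_{ii}<2,\qquad\|H^\top H+H'^\top H'-I\|_F^2<1,\\ Z=DAH/s\text{ is }R\text{-flat},\qquad\|Z\|_F^2>\eta mr/2.\end{gathered} \tag{3.6}$$

One may take $H'=(I-H^2)^{1/2}$. Its role is to certify $\|H\|<2$ by a single quartic inequality.

Fix $\Omega,\mathcal G,\Omega'$ as before. Let $z=(A,B,X_0,Y_0,s,D,H,H')$ and $W=(U+A)(V+B)^\top+X_0Y_0^\top$. Put

$$f=\Big(\frac{\mathcal P_{\Omega'}(W-M)}{s\sqrt r},\ \frac Bs\Big).$$

Define $\mathcal U$ by (3.6), $0<s<1$ and $|f|^2<\delta^2(|\Omega|+nr)$. We will verify the singular-value condition for $f/\alpha$, with $\alpha=c_\eta$ and $k\ge c_\eta nr$. Lemma 3.1 and a union bound over $\Omega'$ then finish the proof, as in Proposition 3.4.

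Let $Q$ be the projection on $\mathbb R^\Omega$ that acts in row $i$ as $P^\perp_{(V+B)_{(i)}}$. For $E\in\mathbb R^{n\times r}$ define $\Psi E=Q\mathcal P_\Omega(ZE^\top)$. Then

$$\operatorname{tr}\Psi^*\Psi\ge\sum_i(|\Omega_i|-r)|z_i|^2\ge c\eta nr^2.$$

Dropping $Q$ increases $\Psi^*\Psi$ and makes it block diagonal over the columns. So (2.6) gives $\operatorname{tr}(\Psi^*\Psi)^2\le Cnr^3/\eta$. By the Cauchy–Schwarz inequality, there is a subspace $\mathcal E$ of dimension at least $2k$, where $k=\lfloor c\eta^3nr\rfloor$, on which

$$|\Psi E|\ge c\sqrt{\eta r}\,\|E\|_F. \tag{3.7}$$

Suppose that for some $\Lambda$ the derivative of $f$ has fewer than $k$ singular values at least $\alpha$, where $\alpha\le1/2$. Take $\dot U=0$. For small $\tau$, there is a space of variations $\dot V$, of codimension less than $2k$, on which (3.5) holds and $|\dot f|\le\alpha\|\dot V\|_F$. On this space $\|\dot B\|_F\le\alpha s\|\dot V\|_F$. Hence $\dot Y=\dot V+\dot B$ satisfies $\|\dot Y\|_F\ge\|\dot V\|_F/2$, and it ranges over a space $\mathcal Y$ of the same codimension. Moreover,

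$$\dot W-\dot M=\dot A(V+B)^\top+A\dot Y^\top+U\dot B^\top.$$

The map $Q\mathcal P_\Omega$ annihilates the first term, and $\|\mathcal P_\Omega(U\dot B^\top)\|_F\le C\sqrt r\|\dot B\|_F$. Thus

$$|Q\mathcal P_\Omega(A\dot Y^\top)|\le C\alpha s\sqrt r\,\|\dot Y\|_F\qquad(\dot Y\in\mathcal Y).$$

By counting dimensions, some nonzero $E\in\mathcal E$ has $EH^\top\in\mathcal Y$. Row scaling commutes with $Q$, so $|\Psi E|\le C\alpha\sqrt r\|E\|_F$. This contradicts (3.7) when $\alpha$ is a small multiple of $\sqrt\eta$. $\square$

### 3.4. The error bound.

Together, the two propositions describe every matrix with a small residual.

**THEOREM 3.6.** *Assume (A1)–(A3) with $\varphi<1$. For each $\eta\in(0,1)$ there are $\tau>0$ and $C_\eta$ such that the following holds with high probability. Every $W$ with $\operatorname{rank}W\le(1+\tau)r$ and $\operatorname{res}_\tau(W)<\rho\le\tau$ has the form*

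$$W=(U+A)(V+B)^\top+L+S, \tag{3.8}$$

*where $\|A\|,\|B\|\le C_\eta\rho\sqrt n$, $\operatorname{rank}L\le\eta r$, and $S$ is supported on the union of at most $\eta m$ rows and $\eta n$ columns.*

*Proof.* Take $\tau_2,\delta_2$ from Proposition 3.5 for $\eta/2$. Let $\eta_1$ be a small constant multiple of $\min(\tau_2,\eta)$, and take $\tau_1,\delta_1$ from Proposition 3.4 for $\eta_1$. Put $s_1=\rho/\delta_1$ and $s_2=2(\rho+s_1)/\delta_2$. Choose $\tau\le\min(\tau_1,\eta_1)$ so small that $\rho\le\tau$ implies $s_1<\kappa$ and $s_2<1$.

Write $W=XY^\top+L_0$ with $\operatorname{rank}L_0\le\tau r$, and suppose first that $Y$ is generic. By Proposition 3.4 at scale $s_1$, outside at most $\eta_1n$ columns $W$ agrees with a matrix

$$W_1=(U+A_1)(V+B)^\top+L_1,\qquad\|B\|\le s_1\sqrt n,\quad\operatorname{rank}L_1\le3\eta_1r.$$

The excluded columns contain at most $C\eta_1|\Omega|$ observations, so $\operatorname{res}_{\tau_2}(W_1)<\rho$. Apply Proposition 3.5 at scale $s_2$. Outside at most $\eta m/2$ rows, $A_1$ is the sum of a matrix $A$ of norm at most $s_2\sqrt m$ and a matrix of rank at most $\eta r/2$. This proves (3.8).

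The matrices of the form (3.8) constitute a closed set. Indeed, $A,B$ range over a compact set, there are finitely many choices of rows and columns, and what remains is a rank condition on a submatrix. The general case follows by perturbing $Y$. $\square$

**THEOREM 3.7.** *Assume (A1)–(A3) with $\varphi<1$. For each $\eta>0$ there are $\tau>0$ and $C_\eta$, depending only on $\eta$, $\varphi$ and the bounds on $m/n$, such that the following holds with high probability. Every $W$ with $\operatorname{rank}W\le(1+\tau)r$ and $\operatorname{res}_\tau(W)\le\tau$ satisfies*

$$\#\{e:|W_e-M_e|>C_\eta\sqrt r\,\operatorname{res}_\tau(W)\}\le\eta mn.$$

*Proof.* Apply Theorem 3.6 with a parameter $\eta'$. Let $\tau$ be smaller than both $\eta'$ and the tolerance given there, and take $\rho$ slightly above $\operatorname{res}_\tau(W)$. The matrix $E=(U+A)(V+B)^\top-M$ has rank at most $2r$, and $\|E\|_F\le C_{\eta'}\rho n\sqrt r$.

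By Markov's inequality and Lemma 2.2(4), we can choose $a=C'_{\eta'}\rho\sqrt r$ so that $|E_e|\le a$ outside a fraction $\eta'$ of all entries and of $\Omega$. We can also ensure that $|W_e-M_e|\le a$ outside a fraction $2\eta'$ of $\Omega$. The support of $S$ occupies a fraction at most $C\eta'$ of either set.

Consequently $|L_e|\le2a$ outside a fraction $C\eta'$ of $\Omega$. By Lemma 2.2(5), the same inequality holds outside a fraction $C\sqrt{\eta'}$ of all entries. Hence $|W_e-M_e|\le3a$ for all but $C\sqrt{\eta'}\,mn$ entries. Choose $\eta'$ with $C\sqrt{\eta'}\le\eta$, and let $\rho$ decrease to $\operatorname{res}_\tau(W)$. $\square$

Because the theorem is uniform in $W$, it covers arbitrary small noise. If $W$ fits $\widetilde M$ at least as well as $M$ does, then

$$\operatorname{res}_\tau(W)\le2\|\mathcal P_\Omega(\widetilde M-M)\|_F\big/\sqrt{r|\Omega|}.$$

For exact data and $K\le(1+\tau)r$, the theorem also turns the relative-residual stopping test of [24], at a small enough tolerance, into a certificate of accuracy.

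Exceptional entries are unavoidable. Let $u,v$ be the first columns of $U,V$, and let $e\notin\Omega$. For every $\lambda$, the matrix $M-uv^\top+\lambda\mathbf 1_e$ has rank at most $r$ and relative residual $O(r^{-1/2})$. So no Frobenius-norm version of Theorem 3.7 can hold. The threshold cannot be improved either.

**PROPOSITION 3.8.** *Assume (A1)–(A3) with $\varphi>1$. With high probability, some rank-$r$ matrix agrees with $M$ on $\Omega$ and differs from it in at least $(1-1/\varphi-o(1))mn$ entries.*

*Proof.* The space $T_0=\{Z\in T:\mathcal P_\Omega Z=0\}$ has dimension at least $tmn-|\Omega|=(1-1/\varphi-o(1))tmn$. Its orthogonal projection is dominated by $P$. The diagonal entries of $P$ are $(1+o(1))t$ by (2.1), which does not require $\varphi<1$. Hence a generic $Z\in T_0$ has the stated number of nonzero entries.

Almost surely, the differential of $(X,Y)\mapsto\mathcal P_\Omega(XY^\top)$ has locally constant rank at $(U,V)$. Its fiber then contains a curve through $(U,V)$ along which $XY^\top$ has derivative $Z$. A nearby point of this curve gives the required matrix. $\square$

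## 4. The error under Gaussian noise.

Let $N=|\Omega|$, and let $\xi\in\mathbb R^\Omega$ be a standard Gaussian vector, independent of $U,V$. We first show that the terms $L$ and $S$ in (3.8) cannot absorb a noticeable part of $\xi$. For a fixed constant $C_0$, let $\mathcal C_\eta$ consist of the vectors $\mathcal P_\Omega L+w$, where $\operatorname{rank}L\le\eta r$ and $w$ has at most $C_0\eta N$ nonzero entries.

**LEMMA 4.1.** *Fix $\Omega$ with $N\asymp nr$ and a linear map $Q$ on $\mathbb R^\Omega$. For small fixed $\eta$ and large $n$,*

$$\mathbb E\sup\{\langle\xi,y\rangle:y\in Q\mathcal C_\eta,\ |y|\le4\sqrt N\}\le C\eta^{1/8}N.$$

*Proof.* There are at most $e^{C\eta\log(1/\eta)N}$ possible supports of $w$. For each, the coordinates of $y$ are quadratic polynomials in $C\eta N$ parameters. By the sign-pattern bound, the sets $\{e:y_e>a\}$ have VC dimension at most $C\eta\log(1/\eta)N$.

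Let $\bar y$ be $y$ clipped to $[-b,b]$, so that $\bar y_e=-b+\int_{-b}^b\mathbf 1_{\{y_e>a\}}\,da$. By (2.4),

$$\mathbb E\sup\langle\xi,\bar y\rangle\le Cb\sqrt{\eta\log(1/\eta)}\,N.$$

The vector $y-\bar y$ has norm at most $4\sqrt N$ and at most $16N/b^2$ nonzero entries. On any set of that size, $\sum\xi_e^2\le16N/b+\sum_{e\in\Omega}\xi_e^4/b$. This part therefore contributes at most $CN/\sqrt b$. Take $b=\eta^{-1/4}$. $\square$

The matrix $Z^*=G\mathcal P_\Omega\xi$ is the normalized error of the oracle of Candès and Plan [4], which knows $T$ and solves a linear least-squares problem.

**THEOREM 4.2.** *Assume (A1)–(A3) with $\varphi<1$. Let $\widetilde M=M+\sigma\sqrt r\,\xi$ on $\Omega$, where $\sigma=\sigma_n>0$ tends to zero at any rate. Let $r\le K=(1+o(1))r$, and let $W=XY^\top$ attain the infimum in (1.1) to within $o(\sigma^2rN)$. Put $E=(W-M)/(\sigma\sqrt r)$.*

*For each $\epsilon>0$, with high probability $|E_e-Z_e^*|\le\epsilon$ for all but $\epsilon mn$ entries. Moreover, for every bounded Lipschitz function $h$ and $g\sim N(0,1)$,*

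$$\frac1{mn}\sum_eh(E_e)-p\,\mathbb Eh(\sqrt\varphi\,g)-(1-p)\,\mathbb Eh\Big(\sqrt{\tfrac{\varphi}{1-\varphi}}\,g\Big)\longrightarrow0 \tag{4.1}$$

*in probability.*

*Proof.* All $o(\cdot)$ terms below are in probability.

*i) A competitor.* Write $\sigma\sqrt rZ^*=A_*V^\top+UB_*^\top$ with $B_*^\top V=0$. Given a regular triple, $Z^*$ has covariance $G$. Hence $(A_*,B_*)$ is centered Gaussian with covariance $\Sigma\preceq C\sigma^2I$. A net argument gives $\|A_*\|,\|B_*\|\le C\sigma\sqrt n$ with high probability.

Let $\Sigma_{ij}$ be the cross-covariance of row $i$ of $A_*$ and row $j$ of $B_*$. By Wick's formula,

$$\mathbb E\|\mathcal P_\Omega(A_*B_*^\top)\|_F^2\le\sum_{i,j}(\operatorname{tr}\Sigma_{ij})^2+C\sigma^4rN\le r\|\Sigma\|_F^2+C\sigma^4rN\le C\sigma^4rN.$$

Let $Q$ project onto the orthogonal complement of $\mathcal P_\Omega T$ in $\mathbb R^\Omega$, so that $\xi=\mathcal P_\Omega Z^*+Q\xi$. Put $y=\mathcal P_\Omega E$. Comparing $W$ with $(U+A_*)(V+B_*)^\top$ gives $|\xi-y|^2\le|Q\xi|^2+o(N)$. Therefore

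$$|y|<3\sqrt N,\qquad|y-\mathcal P_\Omega Z^*|^2\le2\langle\xi,Qy\rangle+o(N). \tag{4.2}$$

*ii) The observed entries.* For any fixed $\eta$, Theorem 3.6 applies with $\rho=3\sigma$. In (3.8) we have $\|AB^\top\|_F\le C_\eta\sigma^2n\sqrt r$. By Lemma 2.2(4), all but $o(N)$ observed entries of $AB^\top/(\sigma\sqrt r)$ have modulus at most $\sqrt\sigma$. Since $Q\mathcal P_\Omega$ annihilates $AV^\top+UB^\top$, the vector $Qy$ is within $o(\sqrt N)$ of $Q\mathcal C_\eta$. Apply Lemma 4.1 and Markov's inequality in (4.2), and then let $\eta\to0$. We conclude that

$$\|\mathcal P_\Omega(E-Z^*)\|_F=o(\sqrt N). \tag{4.3}$$

*iii) All entries.* Take $\tau$ from Theorem 3.7 for the fraction $\epsilon/2$. Use (3.8) with $\eta$ a small multiple of $\min(\tau,\epsilon)$, and set

$$W'=(U+A-A_*)(V+B-B_*)^\top+L.$$

Then $\operatorname{rank}W'\le(1+\tau)r$, and

$$W'-M=\sigma\sqrt r(E-Z^*)-S+F,\qquad F=(A_*-A)B_*^\top-A_*B^\top.$$

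The matrix $F$ has rank at most $2r$, and $\|F\|_F\le C_\eta\sigma^2n\sqrt r$. Its entries are therefore $o(\sigma\sqrt r)$ outside a vanishing fraction of all entries and of $\Omega$. Trim these exceptions and the support of $S$. Then (4.3) gives $\operatorname{res}_\tau(W')=o(\sigma)$. Theorem 3.7, applied to $W'$, proves the first assertion.

*iv) The distribution.* It remains to prove (4.1) with $Z^*$ in place of $E$. The average of $h(Z_e^*)$ is a Lipschitz function of $\xi$ with constant $O((pmn)^{-1/2})$, so it concentrates at its conditional mean. Since $Z^*_e\sim N(0,G_{ee})$, Lemma 2.1 identifies this mean. $\square$

## 5. Comparison with computational results.

With $\mathrm{SR}=p$, the standard deviation of the mixture in (4.1) corresponds to the relative error

$$\sigma\sqrt{\frac{\mathrm{FR}\,(1-\mathrm{SR}\cdot\mathrm{FR})}{1-\mathrm{FR}}}. \tag{5.1}$$

Table 5.1 compares (5.1) with errors reported for LMaFit in [24, Table 4.3]. Those tests follow [22], and we use its noise level $\sigma=0.1$. No new computations were run.

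TABLE 5.1. *Reported relative errors and formula (5.1), in units of $10^{-2}$.*

| $n$ | $r$ | SR | FR | reported | (5.1) |
|---|---|---|---|---|---|
| 1000 | 10 | 0.119 | 0.167 | 4.53 | 4.43 |
| 1000 | 50 | 0.390 | 0.250 | 5.51 | 5.48 |
| 1000 | 100 | 0.570 | 0.334 | 6.40 | 6.37 |
| 5000 | 50 | 0.099 | 0.200 | 4.97 | 4.95 |
| 5000 | 100 | 0.158 | 0.250 | 5.68 | 5.66 |
| 10000 | 50 | 0.050 | 0.200 | 4.99 | 4.97 |
| 10000 | 100 | 0.080 | 0.250 | 5.73 | 5.72 |
| 100000 | 10 | 0.001 | 0.167 | 4.53 | 4.48 |

All six reported cases with $r\ge50$ agree with (5.1) to within one percent. The reported values are Frobenius errors of computed points at a fixed noise level, whereas Theorem 4.2 concerns the error distribution of near-global minimizers as $\sigma\to0$. The agreement illustrates the theorem but is not implied by it.

## 6. Conclusion.

For Gaussian targets with comparable dimensions and rank $r\gg\log^3n$, the parameter count is the exact threshold for a dimension-free error bound in the unconstrained factorization model. At any fixed oversampling factor above one, a small residual controls all but a prescribed fraction of the entries, even with a small fraction of outliers and a slightly overestimated rank. Under Gaussian noise of vanishing relative level, near-global minimizers match the tangent-space oracle on almost all entries.

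The constants from our proof are large, and their true dependence on $\eta$ and $1-\varphi$ is not determined here. We also leave open whether exact minimizers attain (5.1) in the Frobenius norm, and for which $\varphi<1$ the over-relaxation scheme of [24] reaches a small residual.
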